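\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pout}{\pi_{\mathrm{out}}}

\title{A Short Convergence Proof for Rectified Robust Policy Optimization\\ without Worst-Case Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust constrained reinforcement learning seeks a policy that performs well and meets its constraints under every model in an uncertainty set. Ma, Chen, Zhou and Huang showed that $T$ iterations of their primal algorithm, Rectified Robust Policy Optimization (RRPO), bring both the optimality gap and the constraint violation down to $\calO(1/\sqrt T)+\calO(c)$, where $c$ is the diameter of the set. We give a one-page proof of this theorem. It rests on one pointwise inequality, whose left side telescopes along a trajectory and whose right side telescopes along the iterations. The only outside tool is Hoeffding's lemma. The proof uses no worst-case kernel, robust performance difference lemma, policy improvement bound or Lipschitz estimate. It also removes the exploration assumption and applies to uncertainty sets that are not rectangular.
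\end{abstract}

\section{Introduction}

An agent trained in one environment is often deployed in a slightly different one, where it must still respect its safety and resource limits. Robust constrained reinforcement learning (RL) models this situation by evaluating the objective and each constraint at their worst over a set of transition kernels. It combines robust Markov decision processes (MDPs) \citep{iyengar,nilim} with constrained MDPs \citep{altman}.

\citet{ma} showed that strong duality can fail in this setting and proposed RRPO, an algorithm without dual variables. Their main result (their Theorem~4.5) bounds its optimality gap and constraint violation by $\calO(1/\sqrt T)+\calO(c)$. The proof follows the worst-case kernels of three policies: the current one, the next one and the optimal one. It applies a robust performance difference lemma in both directions and proves a one-step improvement bound by a change of measure. It then invokes two Lipschitz estimates and splits into cases according to the number of accepted iterates. This suggests a first question:

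\begin{center}\begin{minipage}{0.86\linewidth}\textit{\textbf{Q1:} Can RRPO be analyzed without following the worst-case kernels?}\end{minipage}\end{center}

It can. Robust values are infima, and the inequalities that come from this definition all point in the direction the proof needs. We may therefore fix an \emph{arbitrary} kernel in the uncertainty set and use it for every iteration and every reward. Since this uses so little structure, we also ask:

\begin{center}\begin{minipage}{0.86\linewidth}\textit{\textbf{Q2:} Which assumptions does the guarantee require?}\end{minipage}\end{center}

Bounded rewards, accurate policy evaluation and the diameter bound are enough. Our contributions are the following.

\begin{enumerate}
\item \textbf{A Short Proof:} We derive the convergence theorem (Theorem~\ref{thm:main}) from one lemma, which holds for every rule of switching between rewards. The lemma produces one good iterate, and one is all that RRPO needs. Appendix~\ref{app:proof} contains the whole argument.

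\item \textbf{Fewer Assumptions:} The bound is explicit and holds on every run. It needs no lower bound on visitation probabilities, and no rectangularity, convexity or closedness of the uncertainty set. Appendix~\ref{app:constants} shows that the same argument also recovers the constants in the detailed statement of \citet{ma}.

\item \textbf{A Quick Check of the Duality Gap:} As a complement, Section~\ref{sec:gap} verifies the failure of strong duality in a few lines, without solving the dual problem.
\end{enumerate}

\subsection{Related Work}

\paragraph{Robust Constrained RL}
The algorithm and both theorems are due to \citet{ma}, and theirs is the only earlier proof of the convergence theorem that we know. It builds on the robust performance difference lemma of \citet{zhou}. \citet{ganguly} analyze a different primal method under further hypotheses, including a bound on the ratio of each kernel to the nominal one. \citet{satheesh} treat average costs, assuming an inequality that relates robust performance gaps to the nominal kernel. \citet[Proposition~3.7]{kitamura} prove that deciding feasibility is NP-hard even for $(s,a)$-rectangular sets, which is evidence that some residual error is unavoidable for efficient methods.

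\paragraph{Switching Methods}
Stepping on a violated constraint if there is one, and on the objective otherwise, goes back to \citet{polyak}. Concluding that some iterate must be nearly feasible and nearly optimal is the classical way to analyze such schemes. \citet{lan} give a stochastic version. CRPO \citep{xu} brings the scheme to policy optimization, and \citet{ma} adapt both CRPO and its analysis.

\paragraph{Exponential Weights in MDPs}
Our proof follows the idea of \citet{evendar}: run an experts algorithm at each state, and average its regret along the trajectory of the comparison policy. \citet{agarwal} use this idea in their regret lemma for the natural policy gradient (NPG). Bounding the normalizer by Hoeffding's lemma is standard \citep[Theorem~2.2]{cbl}. The telescoping sum along a trajectory is the one behind the performance difference lemma \citep{kakade}, and exchanging two nearby kernels is one step of the simulation lemma \citep{kearns}. None of these techniques is ours. Our contribution is to see that the two elementary inequalities \eqref{eq:inf} below let them replace the robust machinery of the original proof.

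\section{Preliminaries and Problem Formulation}

\subsection{Robust MDPs}

Let $\calS$ and $\calA$ be finite sets of states and actions, $\mu$ an initial distribution, and $\gamma\in[0,1)$ a discount factor. Put $H:=1/(1-\gamma)$. The uncertainty set $\calP$ is any nonempty set of transition kernels. As in the analysis of \citet{ma}, the rewards $r_0,\dots,r_I$ are normalized to take values in $[0,1]$. Policies are stationary and may be randomized. For a function $V$ on $\calS$, write
\[
PV(s,a):=\sum_{s'}P(s'|s,a)V(s'),\qquad V(\mu):=\sum_s\mu(s)V(s).
\]
Let $V_i^{\pi,P}$ and $Q_i^{\pi,P}=r_i+\gamma PV_i^{\pi,P}$ be the ordinary discounted value functions of a policy $\pi$ for reward $r_i$ and kernel $P$. The robust value functions are
\[
V_i^\pi(s):=\inf_{P\in\calP}V_i^{\pi,P}(s),\qquad Q_i^\pi(s,a):=\inf_{P\in\calP}Q_i^{\pi,P}(s,a).
\]
All of these take values in $[0,H]$. The state visitation distribution is
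\[
d_\mu^{\pi,P}(s):=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb{P}_{\pi,P}(s_k=s),\qquad s_0\sim\mu .
\]

\subsection{Robust Constrained MDPs}

Given thresholds $d_1,\dots,d_I$, the problem is
\begin{equation}\label{eq:problem}
\max_\pi\ V_0^\pi(\mu)\qquad\text{subject to}\qquad V_i^\pi(\mu)\ge d_i\quad(i=1,\dots,I).
\end{equation}
We assume that it is feasible and let $\pi^*$ be an optimal policy. The Lagrangian is
\[
\calL(\pi,\lambda):=V_0^\pi(\mu)+\sum_{i=1}^I\lambda_i\bigl(V_i^\pi(\mu)-d_i\bigr).
\]
The \emph{duality gap} is the nonnegative number $\inf_{\lambda\ge0}\sup_\pi\calL(\pi,\lambda)-V_0^{\pi^*}(\mu)$.

\section{The Duality Gap Is Witnessed by Two Policies}\label{sec:gap}

We first recall why a primal method is wanted. Nothing later depends on this section.

\begin{theorem}[{\citealp[Theorem~3.1]{ma}}]
Some robust constrained MDP has a positive duality gap.
\end{theorem}

\begin{proof}
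We use the two-state MDP of \citet{ma} with different parameters.\footnote{Their numerical instance has threshold $1$, while its constraint value is at most $2/9$. Ours is strictly feasible.} The process starts in state $0$. There, one action stays put, and the other moves to state $1$ with an uncertain probability $q\in[\frac12,1]$ and otherwise stays. State $1$ always returns to state $0$. Let $r_i$ be the indicator of state $i$, and take $\gamma=\frac12$ and $d_1=\frac15$.

If the second action has probability $x$, the two values at a given $q$ are $4/(2+qx)$ and $2qx/(2+qx)$. The robust values are therefore
\[
V_0=\frac4{2+x},\qquad V_1=\frac{2x}{4+x}.
\]
Feasibility means $x\ge\frac49$, so the primal value is $\frac{18}{11}$. The policies $x=0$ and $x=1$ have $(V_0,V_1)=(2,0)$ and $(\frac43,\frac25)$. Their Lagrangians average to $\frac53$ for every $\lambda$. Hence the gap is at least $\frac53-\frac{18}{11}=\frac1{33}$.
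\end{proof}

\section{Analyzing RRPO with a Single Transition Kernel}

\subsection{The Algorithm}

RRPO has a learning rate $\eta>0$ and a tolerance $\delta>0$. It starts from a policy $\pi_0$ with positive entries and an objective threshold $d_0\le V_0^{\pi^*}(\mu)$, for example $d_0=0$. At iteration $t=0,\dots,T-1$ it obtains estimates $\hat Q_{i,t}$ of $Q_i^{\pi_t}$ and $v_{i,t}$ of $V_i^{\pi_t}(\mu)$. It selects an index $i_t$ as follows.
\begin{enumerate}
\item \textbf{Threshold update.} If $v_{i,t}\ge d_i-\delta$ for all $i\ge0$, it \emph{accepts} $t$, sets $d_0\leftarrow v_{0,t}$, and takes $i_t=0$.
\item \textbf{Constraint rectification.} If $v_{i,t}<d_i-\delta$ for some $i\ge1$, it takes any such $i$ as $i_t$.
\item \textbf{Objective rectification.} In the remaining case $v_{0,t}<d_0-\delta$, and it takes $i_t=0$.
\end{enumerate}
It then makes the NPG step
\begin{equation}\label{eq:npg}
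\pi_{t+1}(a|s)=\pi_t(a|s)\,\frac{\exp\bigl(\beta\hat Q_{i_t,t}(s,a)\bigr)}{Z_t(s)},\qquad\beta:=\eta H,
\end{equation}
where $Z_t(s)$ is the normalizer. The output $\pout$ is the accepted iterate with the largest $v_{0,t}$.

\begin{remark}
This description makes explicit two points that the pseudocode of \citet{ma} omits and that the theorem needs.

First, an accepted iteration also takes an objective step. Their proof applies the NPG bound at every iteration, and their ablation study describes RRPO as differing from robust CRPO only in how the output is tracked. Without this step, exact evaluation would freeze the algorithm at its first accepted iterate, however poor.

Second, $d_0$ needs an initial value. It cannot be arbitrary, since a very large one would prevent every acceptance.
\end{remark}

\subsection{Global Convergence Guarantees}

We keep two of the three assumptions in Section~4 of \citet{ma} and drop the one on worst-case exploration.

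\begin{assumption}[Evaluation Accuracy]\label{ass:eval}
For all $i$ and $t$, $\|\hat Q_{i,t}-Q_i^{\pi_t}\|_\infty\le\epsilon$ and $|v_{i,t}-V_i^{\pi_t}(\mu)|\le\epsilon$.
\end{assumption}

The second bound is also used in the original proof. For $(s,a)$-rectangular sets it follows from the first, on taking $v_{i,t}$ to be the average of $\hat Q_{i,t}$ under $\mu$ and $\pi_t$.

\begin{assumption}[Diameter]\label{ass:diam}
For all $P,P'\in\calP$ and all $(s,a)$, $\frac12\|P(\cdot|s,a)-P'(\cdot|s,a)\|_1\le c$.
\end{assumption}

We state the rates here. Theorem~\ref{thm:full} gives the explicit version.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:eval} and~\ref{ass:diam} hold with $\epsilon=\calO(1/\sqrt T)$, and let $\eta=\Theta(1/\sqrt T)$. There is an explicit $B=\Theta(1/\sqrt T)+\gamma H^2c$ such that, for every $\delta\ge B$, RRPO accepts some iterate and
\[
V_0^{\pi^*}(\mu)-V_0^{\pout}(\mu)\le B=\calO(1/\sqrt T)+\calO(c).
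\]
This holds on every run, and hence in expectation. If the tests use exact values, then
\[
\max_{1\le i\le I}\bigl\{d_i-V_i^{\pout}(\mu)\bigr\}\le\delta .
\]
If they use estimates, the violation is at most $\delta+\epsilon$, and running with tolerance $\delta-\epsilon$ gives both displayed bounds.
\end{theorem}

\begin{remark}
The pseudocode of \citet{ma} uses one symbol for a value and its estimate, so the distinction at the end of the theorem does not appear there. It does not affect the rate.
\end{remark}

\subsection{Discussion}

Write $V_t:=V_{i_t}^{\pi_t}$ and fix any $P\in\calP$. The proof rests on the inequality
\[
r_{i_t}+\gamma PV_t-V_t\ \le\ \frac1\beta\log\frac{\pi_{t+1}}{\pi_t}+\calO(\eta+\epsilon+c),
\]
which holds at every state-action pair. Along a trajectory of $\pi^*$ under $P$, the expected discounted sum of the left side is at least $V_{i_t}^{\pi^*}(\mu)-V_t(\mu)$. The law of this trajectory does not depend on $t$ or $i_t$, so the right side then telescopes in $t$.

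This explains which parts of the original proof disappear. We never compare the values of consecutive policies, so we need no improvement bound and no Lipschitz continuity in the policy. We use one trajectory law, so we never compare visitation distributions. RRPO returns its best accepted iterate, so we need not count accepted iterates.

For $|\calA|\ge2$, uniform $\pi_0$ and $\eta=H^{-2}\sqrt{8\log|\calA|/T}$, Theorem~\ref{thm:full} gives
\[
B\le H^2\sqrt{\frac{\log|\calA|}{2T}}+2(H+1)\epsilon+\gamma H^2c .
\]
Thus $\calO(H^4\xi^{-2}\log|\calA|)$ iterations with $\epsilon=\calO(\xi/H)$ give accuracy $\xi+\gamma H^2c$. This count does not depend on the number of states or constraints.

\section{Conclusion}

The convergence of RRPO follows from the exponential weights argument, carried out under one arbitrary kernel of the uncertainty set. Robustness enters only through the definition of an infimum and a one-step exchange of kernels. That exchange is the sole source of the $\calO(c)$ term, so it is the step to revisit when seeking sharper bounds for special uncertainty sets.

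\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Assumptions and Notation}

Assumptions~\ref{ass:eval} and~\ref{ass:diam} are in force. Fix one run of the algorithm and any kernel $P\in\calP$. Put $\nu:=d_\mu^{\pi^*,P}$ and
\begin{equation}\label{eq:B}
D:=\EE_{s\sim\nu}\,\KL\bigl(\pi^*(\cdot|s)\,\|\,\pi_0(\cdot|s)\bigr),\qquad
B:=\frac D{\eta T}+\frac{\eta H^4}8+2(H+1)\epsilon+\gamma H^2c .
\end{equation}
Note that $D\le\max_{s,a}\log(1/\pi_0(a|s))$, which equals $\log|\calA|$ for uniform $\pi_0$.

We use Hoeffding's lemma \citep{hoeffding}: if $0\le X\le H$, then $\log\EE e^{\beta X}\le\beta\,\EE X+\beta^2H^2/8$. It holds because the second derivative of the left side in $\beta$ is the variance of a distribution on $[0,H]$, hence at most $H^2/4$.

\subsection{Supporting Lemma}

The lemma says that, on average, the iterates nearly match $\pi^*$ on whichever reward is being updated.

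\begin{lemma}\label{lem:regret}
For any indices $i_0,\dots,i_{T-1}$, the iterates \eqref{eq:npg} satisfy
\[
\frac1T\sum_{t=0}^{T-1}\Bigl(V_{i_t}^{\pi^*}(\mu)-V_{i_t}^{\pi_t}(\mu)\Bigr)\le B-2\epsilon .
\]
\end{lemma}

\begin{proof}
Write $V_t:=V_{i_t}^{\pi_t}$ and $Q_t:=Q_{i_t}^{\pi_t}$. For every $P'\in\calP$, the definition of the robust values gives
\[
\sum_a\pi_t(a|s)Q_t(s,a)\le V_{i_t}^{\pi_t,P'}(s),\qquad Q_{i_t}^{\pi_t,P'}\ge r_{i_t}+\gamma P'V_t .
\]
Also $P'V_t\ge PV_t-Hc$, since $0\le V_t\le H$. Taking infima over $P'$,
\begin{equation}\label{eq:inf}
\sum_a\pi_t(a|s)Q_t(s,a)\le V_t(s),\qquad Q_t\ge r_{i_t}+\gamma PV_t-\gamma Hc .
\end{equation}
Hoeffding's lemma and the first inequality in \eqref{eq:inf} bound the normalizer:
\begin{equation}\label{eq:Z}
\frac1\beta\log Z_t(s)\le\epsilon+\frac1\beta\log\sum_a\pi_t(a|s)e^{\beta Q_t(s,a)}\le V_t(s)+\epsilon+\frac{\beta H^2}8 .
\end{equation}
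Taking logarithms in \eqref{eq:npg} gives $Q_t-\epsilon\le\beta^{-1}\log(\pi_{t+1}/\pi_t)+\beta^{-1}\log Z_t$. With \eqref{eq:Z} and the second inequality in \eqref{eq:inf}, we obtain at every $(s,a)$
\begin{equation}\label{eq:key}
r_{i_t}+\gamma PV_t-V_t\le\frac1\beta\log\frac{\pi_{t+1}}{\pi_t}+\kappa,\qquad\kappa:=\frac{\beta H^2}8+2\epsilon+\gamma Hc .
\end{equation}

Let $\langle f\rangle:=\EE\sum_{k\ge0}\gamma^kf(s_k,a_k)$, where the trajectory starts from $\mu$ and follows $\pi^*$ and $P$. Then $\langle1\rangle=H$ and $\langle r_i\rangle=V_i^{\pi^*,P}(\mu)\ge V_i^{\pi^*}(\mu)$. Moreover,
\[
\langle\gamma PV_t-V_t\rangle=\EE\sum_{k\ge0}\bigl(\gamma^{k+1}V_t(s_{k+1})-\gamma^kV_t(s_k)\bigr)=-V_t(\mu).
\]
Applying $\langle\cdot\rangle$ to \eqref{eq:key} and summing over $t$ therefore gives
\[
\sum_{t=0}^{T-1}\Bigl(V_{i_t}^{\pi^*}(\mu)-V_t(\mu)\Bigr)\le\frac1\beta\Bigl\langle\log\frac{\pi_T}{\pi_0}\Bigr\rangle+TH\kappa\le\frac{HD}\beta+TH\kappa=T(B-2\epsilon).
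\]
The second inequality holds because, at each state, the mean of $\log(\pi_T/\pi_0)$ under $\pi^*$ is $\KL(\pi^*\|\pi_0)-\KL(\pi^*\|\pi_T)\le\KL(\pi^*\|\pi_0)$.
\end{proof}

\subsection{The Proof of the Main Theorem}

\begin{theorem}\label{thm:full}
For any $\eta>0$, $T\ge1$ and $\delta\ge B-\epsilon$, RRPO accepts some iterate, and $V_0^{\pi^*}(\mu)-V_0^{\pout}(\mu)\le B$. The output violates each constraint by at most $\delta+\epsilon$, and by at most $\delta$ if the values $v_{i,t}$ are exact.
\end{theorem}

\begin{proof}
Some term in Lemma~\ref{lem:regret} is at most the average. For that $t$, Assumption~\ref{ass:eval} gives
\begin{equation}\label{eq:good}
v_{i_t,t}\ \ge\ V_{i_t}^{\pi^*}(\mu)-B+\epsilon\ \ge\ V_{i_t}^{\pi^*}(\mu)-\delta .
\end{equation}
Since $\pi^*$ is feasible, this rules out constraint rectification, so $i_t=0$.

There is an accepted iterate $u$ with $v_{0,u}\ge v_{0,t}$. If $t$ is accepted, take $u=t$. Otherwise the current threshold satisfies $d_0>v_{0,t}+\delta\ge V_0^{\pi^*}(\mu)$. It is then not the initial threshold, so it equals $v_{0,u}$ for an accepted $u$.

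By the output rule and \eqref{eq:good}, $V_0^{\pout}(\mu)\ge v_{0,t}-\epsilon\ge V_0^{\pi^*}(\mu)-B$. The constraint bounds hold because $\pout$ passed the acceptance test.
\end{proof}

Theorem~\ref{thm:main} follows by substituting $\eta=\Theta(1/\sqrt T)$ and $\epsilon=\calO(1/\sqrt T)$ in \eqref{eq:B}.

\begin{remark}
For $s$-rectangular sets, $Q_i^\pi$ is often defined instead as $Q_i^{\pi,P'}$ for a kernel $P'\in\calP$ with $V_i^{\pi,P'}=V_i^\pi$. Both inequalities in \eqref{eq:inf} still hold, the first with equality. The proof covers that convention unchanged.
\end{remark}

\section{Comparison with the Original Constants}\label{app:constants}

This section is not needed for Theorem~\ref{thm:main}. In its Appendix~C, \citet{ma} give a detailed statement in which both the bound on the gap and the lower limit on $\delta$ are\footnote{Their statement prints $2D/T$ for the first term. Their proof ends with $2D/(\eta T)$, which we use. The factor $1/\eta$ is necessary, since the policy barely moves when $\eta T$ is small.}
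\begin{equation}\label{eq:theirs}
\frac{2D}{\eta T}+2\eta LH^2+2\bar\epsilon+4\ell H^2c .
\end{equation}
Here $P$ is a worst-case kernel of $\pi^*$, and their proof takes $\bar\epsilon=2(H+H^2)\epsilon$. The number $\ell$ is a Lipschitz constant of the visitation distribution as a function of the kernel, in total variation. The number $L$ is a Lipschitz constant of the robust value, which they use through the inequality
\begin{equation}\label{eq:L}
V_{i_t}^{\pi_{t+1}}(\nu)-V_{i_t}^{\pi_t}(\nu)\le\eta LH\qquad\text{for all }t.
\end{equation}

With at least two states we have $\ell\ge\gamma$. Indeed, the kernels that send everything to $s$ and everything to $s'\ne s$ are at distance $1$, and their visitation distributions are at distance $\gamma$. With one state we may take $c=0$. Hence $B$ is at most \eqref{eq:theirs} whenever $L\ge H^2/16$, as is the case for the usual general-purpose Lipschitz constants of order $H^2$.

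For smaller $L$, only \eqref{eq:Z} needs to change. We replace it by the usual policy improvement estimate, as in \citet{agarwal} and \citet{xu}. We work with $(s,a)$-rectangular sets, that is, products $\calP=\prod_{s,a}\calP_{s,a}$. This is the setting of the lemma of \citet{zhou} from which \eqref{eq:theirs} is derived. For these sets the robust Bellman equations hold \citep{iyengar,nilim}:
\begin{equation}\label{eq:bellman}
V_i^\pi(s)=\sum_a\pi(a|s)Q_i^\pi(s,a),\qquad Q_i^\pi=r_i+\gamma\inf_{P'\in\calP}P'V_i^\pi .
\end{equation}

\begin{proposition}
If $\calP$ is $(s,a)$-rectangular and \eqref{eq:L} holds, then Theorem~\ref{thm:full} holds with $B$ replaced by
\[
B_L:=\frac D{\eta T}+\eta LH^2+2(H^2+1)\epsilon+\gamma H^2c,
\]
which is at most half of \eqref{eq:theirs}.
\end{proposition}

\begin{proof}
Put $g(s):=\sum_a\pi_{t+1}(a|s)Q_t(s,a)-V_t(s)$ and $w:=V_{i_t}^{\pi_{t+1}}-V_t$. The mean of $\log(\pi_{t+1}/\pi_t)$ is nonpositive under $\pi_t$ and nonnegative under $\pi_{t+1}$. So \eqref{eq:npg} and \eqref{eq:bellman} give
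\[
V_t-\epsilon\le\beta^{-1}\log Z_t\le V_t+g+\epsilon,
\]
and in particular $g\ge-2\epsilon$. By \eqref{eq:bellman}, $w\ge g+\gamma\min_sw(s)$. Hence $\min_sw(s)\ge-2H\epsilon$ and $g\le w+2\gamma H\epsilon$. It follows that
\[
\beta^{-1}\log Z_t\le V_t+w+(2H-1)\epsilon .
\]
Using this in place of \eqref{eq:Z} gives \eqref{eq:key} with $w(s)+2H\epsilon+\gamma Hc$ in place of $\kappa$. Since $\langle w\rangle=Hw(\nu)\le\eta LH^2$, Lemma~\ref{lem:regret} holds with $B_L$, and so does Theorem~\ref{thm:full}.
\end{proof}

Finally, for a target accuracy $\xi$, \citet{ma} choose
\[
\frac{\xi}{8LH^2}\le\eta\le\frac{\xi}{6LH^2},\qquad\epsilon\le\frac{\xi}{12H^2},\qquad T\ge\frac{24LH^2D}{\xi^2}.
\]
These choices give $B_L\le\frac\xi3+\frac\xi6+\frac\xi3+\gamma H^2c\le\xi+4\ell H^2c$, which recovers their iteration complexity statement with the same constants.

\end{document}
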